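# An Elementary Proof of the Saddle Point Theorem for Nesterov's Action

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous-time model of Nesterov's method is a stationary point of an action functional. Zhang, Orvieto and Daneshmand showed that, on a convex quadratic with largest curvature $\beta$, it minimizes the action over short time intervals and is a saddle point over intervals longer than $\sqrt{40/\beta}$. Their proof uses Jacobi's theory of conjugate points, Bessel functions, and the roots of a quartic arising from a smoothed triangular perturbation. We prove the same theorem, with the same constant, from two elementary estimates. Minimality follows from the Cauchy–Schwarz inequality. The saddle property follows by perturbing the path with a parabola, because the even part of $t^3$ about the midpoint of the interval varies by a factor of at most four. The exact threshold for constant damping follows by completing one square.

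## 1 Introduction

Consider the minimization of a convex quadratic $f:\mathbb R^d\to\mathbb R$. We write $A$ for its Hessian and $\beta$ for the largest eigenvalue of $A$.

**Accelerated flows and their action.** Su et al. (2016) modeled the accelerated method of Nesterov (1983) by the equation $\ddot X+\frac3t\dot X+\nabla f(X)=0$. For strongly convex losses, a constant $\alpha\ge0$ takes the place of the damping $3/t$. Both equations have the form

$$
\frac{d}{dt}\big(w\dot X\big)=-w\,\nabla f(X),\qquad w(t)=t^3\quad\text{or}\quad w(t)=e^{\alpha t}. \tag{1}
$$

We call any solution *Nesterov's path*. In the variational framework of Wibisono et al. (2016), Eq. (1) is the Euler–Lagrange equation of the action

$$
J[Y]=\int_{t_1}^{t_2}w(t)\Big(\tfrac12\|\dot Y\|^2-f(Y)\Big)\,dt .
$$

**Minimum or saddle.** Zhang et al. (2021) determined when this stationary point is a minimum. For damping $3/t$, they invoke Jacobi's condition, solve Jacobi's equation with Bessel functions of both kinds, and find conjugate points from their asymptotics. Their bound $\sqrt{40/\beta}$ needs a second argument, which smooths a triangular perturbation and tracks a root of a quartic as the triangle moves. For constant damping, they solve Jacobi's equation in three separate regimes.

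**Related arguments.** Morteza and Wright (2026) pass to logarithmic time and rewrite the second variation in terms of a Schrödinger operator. For $f(x)=\|x\|^2/2$, a sine perturbation then gives descent directions on arbitrarily late intervals (their Thm. 5.1, case $p=2$). That argument addresses long-time behavior and does not give the bound $\sqrt{40/\beta}$. In mechanics, the threshold for constant damping was obtained by López et al. (2012, Sec. 6.1) from Jacobi's equation, and by Ryan (2022) from a rescaling and an eigenfunction expansion. Gray and Taylor (2007) discuss undamped systems.

**Contributions.** We reprove the results of Zhang et al. (2021), numbered as in their arXiv version, using only first-year calculus.

1. Sec. 3 treats damping $3/t$. The path is the unique minimizer if $t_2-t_1<\sqrt{2/\beta}$ and a saddle point if $t_2-t_1>\sqrt{40/\beta}$. The optimality interval shrinks strictly as $\beta$ grows, and the action is unbounded on long intervals. This covers their Thm. 5, Cor. 6 and Props. 7–8.
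2. Sec. 4 treats constant damping, their Thm. 9, with one identity for all three regimes.
3. Sec. 5 compares the proofs, credits the classical ingredients, and records two by-products.

## 2 Background on the increment of the action

Fix $0\le t_1<t_2$ and put $T=t_2-t_1$. Integrals without limits are over $[t_1,t_2]$. If $\beta=0$, bounds such as $\sqrt{2/\beta}$ are read as $+\infty$.

**Minimizers and saddles.** Nesterov's path $X$ is compared with all $\mathcal C^1$ curves having the same endpoints. It is a *minimizer* if none of them has smaller action. It is a *saddle point* if every $\mathcal C^1$ neighborhood of $X$ contains such curves of smaller action and of larger action. Let $D$ be the space of scalar $\mathcal C^1$ functions vanishing at $t_1$ and $t_2$, and define

$$
Q[h]=\int w\,\big(\dot h^2-\beta h^2\big)\,dt,\qquad h\in D .
$$

**Lemma 1 (Reduction to one dimension).** *Nesterov's path is a minimizer if and only if $Q\ge0$ on $D$. It is the unique minimizer if $Q[h]>0$ for all $h\neq0$. It is a saddle point if $Q$ takes both signs.*

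*Proof.* Since $f$ is quadratic, for $H\in D^d$ we have exactly

$$
J[X+H]-J[X]=\int w\big(\langle\dot X,\dot H\rangle-\langle\nabla f(X),H\rangle\big)\,dt+\frac12\int w\big(\|\dot H\|^2-\langle H,AH\rangle\big)\,dt .
$$

By Eq. (1), the first integrand is the derivative of $w\langle\dot X,H\rangle$, so its integral is zero. Also $\langle H,AH\rangle\le\beta\|H\|^2$, with equality along a unit eigenvector $v$ for $\beta$. Hence

$$
J[X+H]-J[X]\ge\frac12\sum_{i=1}^d Q[H_i],\qquad J[X+\sigma hv]-J[X]=\frac{\sigma^2}{2}\,Q[h] \tag{2}
$$

for all $h\in D$ and $\sigma\in\mathbb R$. The three claims follow. $\square$

## 3 The action of Nesterov's path under vanishing damping $3/t$

### 3.1 Minimality on short intervals

The first estimate uses only that $w$ is nondecreasing, so it holds for both weights. For $h\in D$, the Cauchy–Schwarz inequality gives

$$
w(t)h(t)^2=w(t)\Big(\int_t^{t_2}\dot h(s)\,ds\Big)^2\le(t_2-t)\int_t^{t_2}w(s)\dot h(s)^2\,ds .
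$$

Integrating in $t$ yields $\int wh^2\,dt\le\frac{T^2}{2}\int w\dot h^2\,dt$. Therefore

$$
Q[h]\ge\Big(1-\frac{\beta T^2}{2}\Big)\int w\,\dot h^2\,dt . \tag{3}
$$

In particular, **$Q$ takes positive values on every interval**: choose a nonzero $h$ supported in a subinterval shorter than $\sqrt{2/\beta}$, and apply Eq. (3) there. A single $h$ with $Q[h]<0$ therefore makes $X$ a saddle point.

For the rest of this section, $w(t)=t^3$. A time $t_*>t_1$ is called *conjugate* to $t_1$ if Jacobi's equation $\frac{d}{dt}(w\dot H)=-wAH$ has a nonzero solution on $[t_1,t_*]$ vanishing at both ends.

> **Theorem 2 (Minimality on short intervals).** *If $t_2-t_1<\sqrt{2/\beta}$, then Nesterov's path with damping $3/t$ is the unique minimizer of $J$, and no point of $(t_1,t_2]$ is conjugate to $t_1$.*

*Proof.* The first claim follows from Eq. (3) and Lemma 1. If $t_*\le t_2$ were conjugate to $t_1$, then $X$ and $X+H$ would be distinct solutions of Eq. (1) on $[t_1,t_*]$ with the same endpoints. By the first claim each would be the unique minimizer there, which is impossible. $\square$

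### 3.2 A parabola lowers the action on long intervals

Let $c=(t_1+t_2)/2$ and $s=t-c$. The parabola $p=T^2/4-s^2$ lies in $D$ and satisfies

$$
\int\dot p^2\,dt=\frac{T^3}{3},\qquad\int p^2\,dt=\frac{T^5}{30}.
$$

Both $p^2$ and $\dot p^2$ are even in $s$, so only the even part $c^3+3cs^2$ of the weight $t^3=(c+s)^3$ contributes to $Q[p]$. Since $|s|\le T/2\le c$, this even part lies between $c^3$ and $4c^3$. Thus

$$
Q[p]\le4c^3\cdot\frac{T^3}{3}-\beta c^3\cdot\frac{T^5}{30}=\frac{c^3T^3}{30}\,\big(40-\beta T^2\big). \tag{4}
$$

> **Theorem 3 (Saddle point on long intervals).** *If $t_2-t_1>\sqrt{40/\beta}$, then Nesterov's path with damping $3/t$ is a saddle point of $J$, and the second variation is indefinite.*

*Proof.* The form $Q$ takes a negative value by Eq. (4) and a positive value by Sec. 3.1. Lemma 1 applies, and by Eq. (2) the second variation along $hv$ is $Q[h]/2$. $\square$

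This proves the main dichotomy. Two supplementary statements of Zhang et al. remain.

### 3.3 Dependence of the optimality interval on the curvature

Fix $t_1$ and let $\beta>0$. Define $\tau(\beta)$ as the infimum of the lengths $T$ for which $X$ is not a minimizer on $[t_1,t_1+T]$. By Lemma 1, it does not depend on $X$, and it depends on $f$ only through $\beta$.

> **Proposition 4 (The optimality interval shrinks).** *We have $\sqrt{2/\beta}\le\tau(\beta)\le\sqrt{40/\beta}$, and $\tau$ is strictly decreasing.*

*Proof.* The bounds are Thms. 2 and 3. Let $\beta'>\beta$ and $\rho=(\beta/\beta')^{1/5}<1$. Given $h\in D$ with $Q[h]<0$, compress it by setting $g(t_1+\rho u)=h(t_1+u)$ for $0\le u\le T$. Since $\rho(t_1+u)\le t_1+\rho u\le t_1+u$,

$$
\int_{t_1}^{t_1+\rho T}t^3\big(\dot g^2-\beta'g^2\big)\,dt\le\int t^3\big(\rho^{-1}\dot h^2-\rho^4\beta'h^2\big)\,dt=\rho^{-1}Q[h]<0 .
$$

Hence $\tau(\beta')\le\rho\,\tau(\beta)<\tau(\beta)$. $\square$

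**Remark.** Minimality, once lost, does not return. Extend $h$ by zero to a longer interval, and approximate $\dot h$ in $L^2$ by continuous functions of mean zero. Their primitives from $t_1$ vanish at both ends and converge uniformly to $h$, so $Q$ is eventually negative on them. Thus $X$ is a saddle point for every $T>\tau(\beta)$.

### 3.4 Unboundedness of the action

> **Proposition 5 (Unboundedness).** *On the $\mathcal C^1$ curves joining any two given points of $\mathbb R^d$, the action is unbounded above. If $t_2-t_1>\sqrt{40/\beta}$, it is also unbounded below.*

*Proof.* For any such curve $Y$, the function $\sigma\mapsto J[Y+\sigma hv]$ is a polynomial of degree at most two, with $\sigma^2$-coefficient $Q[h]/2$. Let $\sigma\to\infty$, taking $h$ with $Q[h]>0$ for the first claim and $h=p$ for the second. $\square$

## 4 The action of Nesterov's path under constant damping $\alpha$

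Now let $w(t)=e^{\alpha t}$. Put

$$
\omega=\frac{\pi}{T},\qquad\lambda=\omega^2+\frac{\alpha^2}{4},\qquad r(t)=\omega\cot\big(\omega(t-t_1)\big)-\frac\alpha2 .
$$

On $(t_1,t_2)$ we have $\dot r+\alpha r+r^2=-\lambda$. Expanding the right-hand side below then shows that

$$
w\big(\dot h^2-\lambda h^2\big)=w\big(\dot h-rh\big)^2+\frac{d}{dt}\big(wrh^2\big).
$$

Any $h\in D$ is $\mathcal C^1$ and vanishes at the simple poles $t_1,t_2$ of $r$. So $rh$ is bounded, and $wrh^2\to0$ at both ends. Integrating gives

$$
Q[h]=\int w\big(\dot h-rh\big)^2\,dt+(\lambda-\beta)\int w\,h^2\,dt . \tag{5}
$$

> **Theorem 6 (Exact threshold for constant damping).** *If $\alpha\ge2\sqrt\beta$, then Nesterov's path with damping $\alpha$ is a minimizer of $J$ on every interval. If $\alpha<2\sqrt\beta$, it is a minimizer when $t_2-t_1\le2\pi/\sqrt{4\beta-\alpha^2}$ and a saddle point otherwise.*

*Proof.* The cases in which minimality is claimed are exactly those with $\beta\le\lambda$, and then $Q\ge0$ by Eq. (5). If $\beta>\lambda$, take $h=e^{-\alpha t/2}\sin(\omega(t-t_1))$. This function lies in $D$ and satisfies $\dot h=rh$, so $Q[h]<0$. By Sec. 3.1, $Q$ also takes positive values. Lemma 1 concludes the proof in both cases. $\square$

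## 5 Discussion of the proof and of its by-products

**What is no longer needed.** Three observations account for the simplification.

1. For a quadratic loss, the increment of the action equals its second variation. Minimality is then a single integral inequality, and Eq. (3) replaces Jacobi's condition, the Bessel solutions and their asymptotics.
2. A symmetric perturbation sees only the even part of the weight. The ratio between the extreme values of $t^3$ is unbounded as $t_1\to0$, but for its even part the ratio is at most $4$. No change of variables is therefore needed to remove the weight. The constant $40$ is this factor $4$ times the parabola's ratio $T^2\int\dot p^2/\int p^2=10$.
3. The parabola is smooth and has no free parameter, so there is no smoothing step and no root to locate.

**Origin of the ingredients.** Apart from the explicit short-interval bound and uniqueness, the statements are those of Zhang et al. (2021), as is the plan of testing with an explicit symmetric bump. Eq. (3) comes from the usual proof of the Poincaré–Friedrichs inequality (stated in López et al., 2012, Lemma 3.5), with a monotone weight inserted. The parabola is a textbook trial function for Rayleigh quotients. Eq. (5) is Legendre's completion of the square (see Gelfand and Fomin, 2000), and for $\alpha=0$ it is the classical proof of Wirtinger's inequality (Hardy et al., 1952, Thm. 257). What we add is the symmetrization leading to Eq. (4), and the observation that these tools suffice for the whole theorem.

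**Better constants.** A slightly longer computation improves both bounds of Sec. 3. Let $w=t^3$ and $t_1>0$, and replace $\alpha/2$ by $3/(2t)$ in the definition of $r$. Then $\dot r+3r/t+r^2=-\omega^2-3/(4t^2)$, and the derivation of Eq. (5) gives

$$
Q[h]=\int t^3\big(\dot h-rh\big)^2\,dt+\int t^3\Big(\omega^2+\frac{3}{4t^2}-\beta\Big)h^2\,dt .
$$

So $X$ is a minimizer whenever $T\le\pi/\sqrt\beta$. For $h=t^{-3/2}\sin(\omega(t-t_1))$ the first integral vanishes, and $|\sin(\omega(t-t_1))|\le\omega t$ gives $Q[h]\le\frac T2\big(\frac52\omega^2-\beta\big)$. The constant $40$ in Thm. 3 can thus be lowered to $5\pi^2/2<25$.

**Non-quadratic losses.** The inequality in Eq. (2) uses only the bound $f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+\frac\beta2\|y\|^2$. The sufficient conditions for minimality in Thms. 2 and 6 therefore hold for every $f$ with $\beta$-Lipschitz gradient, convex or not. For the long-time behavior of power losses, see Morteza and Wright (2026).

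## 6 Conclusion

On a quadratic loss, whether Nesterov's path minimizes the action depends on the sign of one scalar quadratic form. For damping $3/t$, Cauchy–Schwarz makes this form positive on short intervals and a parabola makes it negative on long ones. For constant damping, one completed square determines its sign exactly.
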